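# Non-Monotone Quasi-Variational Inequality Problems in $L^p$ with Pointwise Constraint Maps and a Compact Nonlocal Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many quasi-variational inequalities posed in function spaces, the constraint at a given time depends on the value of the unknown at that time. Such constraint maps have non-compact values and are in general not weakly Mosco continuous. We study these problems in $L^p$, $1<p<\infty$, without any monotonicity. The data are an upper semi-continuous local operator, a continuous local constraint map, and a completely continuous nonlocal term acting on an output of the unknown. For scalar outputs we prove that a coercivity condition suffices for existence. For vector outputs the same holds if the connected components of the frozen finite dimensional solution sets have convex outputs. This condition is generic for single-valued operators with a finite dimensional parameter, and every non-convex continuum gives rise to a counterexample. The main tools are essential components and a selection theorem for stable families of convex sets. As an application, coercive convex dynamic games with coupled pointwise constraints have an open-loop equilibrium when the intertemporal interaction is compact and passes through one scalar aggregate of the controls. With two aggregates this is false.

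*Keywords:* Quasi-variational inequality, Coercivity conditions, Essential components, Selection theorem, Generalized Nash equilibrium

*2020 MSC:* 49J40, 47H04, 54C65, 91A23

## 1. Introduction

Let $\mathcal D$ be a subset of a Banach space $X$, and let $\mathcal T:\mathcal D\rightrightarrows X^*$ and $\mathcal K:\mathcal D\rightrightarrows\mathcal D$. The quasi-variational inequality $QVI(\mathcal T,\mathcal K)$ asks for a point $u$ such that

$$u\in\mathcal K(u)\quad\text{and}\quad\exists\,u^*\in\mathcal T(u)\ \text{with}\ \langle u^*,v-u\rangle\ge0,\ \forall v\in\mathcal K(u).$$

Aussel and Sultana [2] solved this problem for generalized monotone operators and constraint maps with unbounded values. They used a uniform version $(\bar C^u)$ of the coercivity conditions of Bianchi et al. [3], and they pointed out that their argument is confined to finite dimension [2, Remark 1 c)]. Further results under similar coercivity conditions can be found in [8, 23].

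In infinite dimension, general existence theorems which use neither norm compactness, order nor smallness typically rest on two assumptions (see, e.g., [13, Theorem 4.4]). The operator has some generalized monotonicity, and $\mathcal K(u_j)$ converges to $\mathcal K(u)$ in the sense of Mosco whenever $u_j\rightharpoonup u$. The second assumption excludes the simplest pointwise constraints. For instance, let

$$\mathcal K(u)=\{v\in L^2(0,1): v(t)\le 1+u(t)/2\ \text{a.e.}\}.$$

The Rademacher functions $u_j$ converge weakly to $0$, but the function $1\in\mathcal K(0)$ stays at a fixed positive distance from $\mathcal K(u_j)$. Constraints of this type arise in a dynamic game as soon as the current action of one player restricts that of another. Moreover, the operator of a game is usually not quasimonotone.

The purpose of this paper is to dispense with both assumptions for problems of the following structure. At almost every $t$, the vector $u(t)$ solves a finite dimensional quasi-variational inequality depending on a parameter $z(t)$. The function $z$ depends in a nonlocal and completely continuous way on an output $t\mapsto\Lambda(u(t))\in\mathbb R^k$. One may think of $z$ as the state of a system driven by $\Lambda(u)$. Under continuity and coercivity assumptions on the data, we prove the following.

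- If $k=1$, a solution exists, whatever the dimension of $u(t)$ (Corollary 1).
- For any $k$, a solution exists if $\Lambda$ maps each connected component of each frozen solution set onto a convex set (Theorem 1). For single-valued operators and finite dimensional parameters, this holds generically (Proposition 2).
- No non-convex continuum can be allowed in this condition, even for a strongly monotone operator (Theorem 3).

In return, the local operator is assumed upper semi-continuous, which is more than the sign-continuity used in [2].

The difficulty is that the frozen solution map is neither convex valued nor lower semi-continuous. The convex valued case is the usual framework for differential variational inequalities [19], and uniqueness of the frozen equilibrium is a standard hypothesis for differential games [5]. The earlier ideas closest to ours come from other areas. For implicit equations, Ricceri [21] and Bielawski and Górniewicz [4] extracted lower semi-continuous submaps when the frozen solution sets are zero-dimensional, the latter by means of the fixed point index. The selection theorems of [1, 6, 9] then apply. Inclusions which are, at each point, either upper semi-continuous and convex valued or locally lower semi-continuous go back to Olech [17]; see [10]. Fu and Page [11] used the fact that a real image of a continuum is an interval, assuming that an upper semi-continuous submap with connected values exists.

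In our setting, neither kind of submap need exist (Remark 1 c)). We work instead with families of convex sets which are stable in a one-sided sense. The resulting selection theorem (Theorem 2) is, to our knowledge, new.

Section 2 fixes the setting. Coercivity is discussed in Subsection 3.1, the existence theorem is proved in Subsection 3.2, and its convexity assumption is examined in Subsection 3.3. Section 4 treats generalized Nash equilibrium problems.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,\varepsilon)$ and $\bar B(x,\varepsilon)$ for open and closed balls, and $P_C$ for the projection onto a closed convex set $C$. A *continuum* is a non-empty compact connected set. A set-valued map is *closed* if its graph is closed. A map defined on a Banach space is *completely continuous* if it sends weakly convergent sequences to convergent sequences.

Four classical facts will be used.

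**(F1)** If $K$ is a closed, lower semi-continuous map from a metric space to $\mathbb R^d$ with non-empty convex values, then $(s,x)\mapsto P_{K(s)}(x)$ is continuous [22, Chapter 4].

**(F2)** An upper semi-continuous map from a metric space to $\mathbb R^d$ with non-empty compact values has a Borel selection [22, Chapter 14].

**(F3)** A closed map with non-empty convex values from a non-empty compact convex subset of a Hausdorff locally convex space into itself has a fixed point (see [12]).

**(F4)** Let $\Theta:\mathbb R^d\rightrightarrows\mathbb R^d$ be upper semi-continuous with non-empty convex compact values. A bounded open set $U$ is *admissible* if $\partial U$ contains no fixed point of $\Theta$. The index $\operatorname{ind}(\Theta,U)\in\mathbb Z$ is then defined [7, 16], and:

- it is $0$ if $U$ contains no fixed point, and it is $1$ if $U$ is a ball containing $\Theta(\operatorname{cl}U)$;
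- it is additive over finitely many disjoint open subsets of $U$ which together contain all the fixed points in $U$;
- it is invariant under homotopies of the same class without fixed points on $\partial U$.

Let $I=[0,1]$, $1<p<\infty$, $X=L^p(I;\mathbb R^n)$ and $Y=L^p(I;\mathbb R^k)$. Let $D\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $(Z,d)$ be a separable metric space. The space $L^0(I;Z)$ of measurable maps is endowed with convergence in measure. Our data satisfy the following hypotheses.

**(H1)** $T:Z\times D\rightrightarrows\mathbb R^n$ is upper semi-continuous with non-empty convex compact values.

**(H2)** $K:Z\times D\rightrightarrows D$ is closed and lower semi-continuous with non-empty convex values.

**(H3)** The output map $\Lambda:\mathbb R^n\to\mathbb R^k$ is continuous and satisfies $|\Lambda(\xi)|\le c_\Lambda(1+|\xi|)$ for some $c_\Lambda>0$. The nonlocal term $A:Y\to L^0(I;Z)$ is completely continuous.

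The values of $K$ may be unbounded and may have empty interior. Neither $\Lambda$ nor $A$ has to be linear. Explicit dependence on time is included, since $t$ itself, or any measurable coefficient, can be a component of $(Av)(t)$.

For $u\in\mathcal D:=\{u\in X:u(t)\in D\text{ a.e.}\}$, put $z_u:=A(\Lambda\circ u)$ and

$$\mathcal K(u):=\{v\in X: v(t)\in K(z_u(t),u(t))\text{ a.e.}\},$$

$$\mathcal T(u):=\{u^*\in X^*: u^*(t)\in T(z_u(t),u(t))\text{ a.e.}\}.$$

The *frozen solution set* at $z\in Z$ is

$$S(z):=\{\xi\in D:\ \xi\in K(z,\xi),\ \exists\,\xi^*\in T(z,\xi)\text{ with }\langle\xi^*,\eta-\xi\rangle\ge0,\ \forall\eta\in K(z,\xi)\}.$$

We call $u\in\mathcal D$ a *pointwise solution* if $u(t)\in S(z_u(t))$ for almost every $t$. The link with $QVI(\mathcal T,\mathcal K)$ involves the usual integrability condition, where $1/p+1/p'=1$:

$$(G)\qquad t\mapsto\max\{|\xi^*|:\xi^*\in T(z_u(t),u(t))\}\ \text{ belongs to }L^{p'}(I)\text{ for every }u\in\mathcal D.$$

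**Lemma 1.** *Assume (H1)–(H3). Every solution of $QVI(\mathcal T,\mathcal K)$ is a pointwise solution. The converse holds under $(G)$.*

*Proof.* Let $u$ solve $QVI(\mathcal T,\mathcal K)$ with $u^*\in\mathcal T(u)$, and set

$$v(t):=P_{K(z_u(t),u(t))}\Big(u(t)-\frac{u^*(t)}{1+|u^*(t)|}\Big).$$

This function is measurable by (F1), and $|v-u|\le1$, so $v\in\mathcal K(u)$. The projection inequality gives $\langle u^*(t),v(t)-u(t)\rangle\le-|v(t)-u(t)|^2$. Hence $v=u$, and $u$ is a pointwise solution.

Conversely, the map $(z,\xi)\mapsto\{\xi^*\in T(z,\xi):P_{K(z,\xi)}(\xi-\xi^*)=\xi\}$ is upper semi-continuous with non-empty compact values on the graph of $S$. Composing a Borel selection with $t\mapsto(z_u(t),u(t))$ gives a measurable $u^*$ which satisfies the inequality almost everywhere. It belongs to $X^*$ by $(G)$. □

## 3. Main Results

### 3.1. Coercivity Conditions

Given a function $\rho:Z\to\,]0,\infty[$, we write $S_\rho(z):=S(z)\cap\bar B(0,\rho(z))$.

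**Definition 1.** The problem is *coercive with radius* $\rho$ if $\rho$ is continuous and:

(a) $K(z,\xi)\cap B(0,\rho(z))\ne\emptyset$ for all $(z,\xi)\in Z\times D$;

(b) if $\xi\in K(z,\xi)$ and $|\xi|=\rho(z)$, there is $\eta\in K(z,\xi)$ with $|\eta|<|\xi|$ and $\langle\xi^*,\xi-\eta\rangle\ge0$ for all $\xi^*\in T(z,\xi)$;

(c) the map $v\mapsto\rho(Av)$ is completely continuous from $Y$ to $L^p(I)$;

(d) the set $\Sigma$ is bounded in $Y$, where $v\in\Sigma$ means that $v=\lambda\,\Lambda\circ u$ for some $\lambda\in[0,1]$ and some $u\in X$ with $u(t)\in S_\rho((Av)(t))$ a.e.

Conditions (a) and (b) hold if each frozen problem satisfies the condition $(\bar C^u)$ of [2] with radius $\rho(z)$. Conditions (c) and (d) are automatic when $\rho$ is constant. They allow the radius to grow with the nonlocal term, (d) being an a priori bound of Leray–Schauder type.

**Proposition 1.** *Assume (H1)–(H3). Let $\alpha,\beta>0$ and a continuous $r:Z\to[1,\infty[$ be such that, for all $(z,\xi)\in Z\times D$ and $\xi^*\in T(z,\xi)$,*

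$$K(z,\xi)\cap\bar B(0,r(z))\neq\emptyset,\qquad|\xi^*|\le\beta(|\xi|+r(z)),\qquad\langle\xi^*,\xi\rangle\ge\alpha|\xi|^2-\beta r(z)^2.\tag{1}$$

*Suppose that $v\mapsto r(Av)$ is completely continuous from $Y$ to $L^p(I)$. Then (a), (b) and (c) hold with $\rho=\kappa r$ for every large constant $\kappa$, and $(G)$ holds if $p\ge2$. If moreover $\|r(Av)\|=o(\|v\|)$ as $\|v\|\to\infty$, then (d) holds.*

*Proof.* Conditions (a), (c) and $(G)$ are clear for $\kappa>1$. If $|\xi|=\kappa r(z)$ and $\eta\in K(z,\xi)\cap\bar B(0,r(z))$, then

$$\langle\xi^*,\xi-\eta\rangle\ge\big(\alpha\kappa^2-\beta-\beta(\kappa+1)\big)r(z)^2,$$

which gives (b) for large $\kappa$. Finally, $\|v\|\le c_\Lambda(1+\kappa\|r(Av)\|)$ for $v\in\Sigma$, which gives (d). □

### 3.2. General Existence Results

We can now state the main result.

**Theorem 1.** *Suppose that the following properties hold:*

*(i) the data $T$, $K$, $\Lambda$, $A$ satisfy (H1)–(H3);*

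*(ii) the problem is coercive with radius $\rho$;*

*(iii) for every $z\in Z$ and every connected component $E$ of $S_\rho(z)$, the set $\Lambda(E)$ is convex.*

*Then there exists a pointwise solution. Under $(G)$, it solves $QVI(\mathcal T,\mathcal K)$.*

Connected subsets of $\mathbb R$ are convex, so (iii) always holds for scalar outputs.

**Corollary 1.** *Let $k=1$ and let $n$ be arbitrary. Every coercive problem satisfying (H1)–(H3) has a pointwise solution. Under $(G)$, it solves $QVI(\mathcal T,\mathcal K)$.*

The proof of Theorem 1 needs two ingredients. The first is a hereditary form of the existence of essential components, due to Kinoshita [14] and O'Neill [18].

Let $\Theta:Z\times\mathbb R^d\rightrightarrows\mathbb R^d$ be upper semi-continuous with non-empty convex compact values, and suppose that $\Theta(z,\mathbb R^d)$ is bounded for each $z$. Denote by $\operatorname{Fix}(z)$ the compact set of fixed points of $\Theta(z,\cdot)$. We call a component of $\operatorname{Fix}(z)$ *essential* if each of its open neighbourhoods contains an admissible set of non-zero index.

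**Lemma 2.** *Every set $\operatorname{Fix}(z)$ has an essential component. If $E$ is one and $V$ is an open neighbourhood of $E$, then $V$ contains an essential component of $\operatorname{Fix}(z')$ for all $z'$ close to $z$.*

*Proof.* We first show that an admissible set $U$ of non-zero index contains an essential component. The set $Q=\operatorname{Fix}(z)\cap U$ is compact and relatively open in $\operatorname{Fix}(z)$, so its components are components of $\operatorname{Fix}(z)$. Suppose that none is essential. Each component $E$ then has an open neighbourhood $V_E$ in which all admissible sets have index zero.

In the compact space $Q$, a component is the intersection of the open and closed sets containing it. Hence some open and closed subset of $Q$ contains $E$ and lies in $V_E$. Taking a finite subcover and successive differences, we partition $Q$ into compact sets $Q_i\subseteq V_{E_i}$. Choose disjoint open sets $U_i$ with $Q_i\subseteq U_i\subseteq U\cap V_{E_i}$. They are admissible and have index zero, which contradicts additivity.

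The first assertion follows by taking for $U$ a large ball. For the second, choose an admissible $U\subseteq V$ of non-zero index for $\Theta(z,\cdot)$. If $z'$ is close to $z$, the maps $(1-s)\Theta(z,\cdot)+s\Theta(z',\cdot)$, $s\in[0,1]$, have no fixed point on $\partial U$. Otherwise, letting $z'\to z$ and using upper semi-continuity and the convexity of the values, we would find a point of $\operatorname{Fix}(z)$ on $\partial U$. Thus $U$ has non-zero index for $\Theta(z',\cdot)$, and the first part of the proof applies. □

The second ingredient is a selection theorem. Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$. Let $\mathcal B$ be the closed unit ball of $L^\infty(I;\mathbb R^k)$ with the weak\* topology. This topology is compact and metrizable, and it coincides on $\mathcal B$ with the weak topology of $L^2$.

**Definition 2.** For each $z\in Z$, let $\mathcal C(z)$ be a non-empty collection of non-empty convex compact subsets of $\mathbb B$. The family $\mathcal C$ is *stable* if, for all $z\in Z$, $C\in\mathcal C(z)$ and $\varepsilon>0$, every $z'$ close enough to $z$ admits some $C'\in\mathcal C(z')$ with $C'\subseteq C+\varepsilon\mathbb B$.

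With one set for each $z$, stability means upper semi-continuity. With singletons only, it means lower semi-continuity.

**Theorem 2.** *Let $S_0:Z\rightrightarrows\mathbb B$ be closed, and let $\mathcal C$ be a stable family with $C\subseteq S_0(z)$ for all $z\in Z$ and $C\in\mathcal C(z)$. Let $M$ be a compact metric space and $s\mapsto a_s$ a continuous map from $M$ to $L^0(I;Z)$. Then there is a closed map $\Phi:M\rightrightarrows\mathcal B$ with non-empty convex values such that*

$$w(t)\in S_0(a_s(t))\ \text{ a.e.},\qquad\forall s\in M,\ \forall w\in\Phi(s).$$

*Proof.* We use the gluing technique of [1, 9]. It is applied to convex sets instead of points, and only one-sided estimates are kept.

Put $\varepsilon_j=2^{-j}$ for $j\ge1$. A *cell of order $j$* is a triple $c=(z_c,C_c,r_c)$, with $C_c\in\mathcal C(z_c)$ and $0<r_c\le\varepsilon_j$, such that

$$\forall z\in B(z_c,2r_c),\ \exists\,C\in\mathcal C(z)\ \text{with}\ C\subseteq C_c+\varepsilon_j\mathbb B.\tag{2}$$

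By stability, any pair $(z,C)$ with $C\in\mathcal C(z)$ can be completed to a cell of any order. For cells $c,c'$, define

$$\varphi_c(z):=\min\Big\{1,\max\Big\{0,\frac{d(z,z_c)}{r_c}-1\Big\}\Big\},\qquad e(c',c):=\max_{y\in C_{c'}}\operatorname{dist}(y,C_c)\le2.$$

The Lipschitz function $\varphi_c$ vanishes on $B(z_c,r_c)$ and equals $1$ outside $B(z_c,2r_c)$.

A *field of order $j$* is a map $\sigma$ from $M\times I$ to a finite set of cells of order $j$, measurable in $t$, such that

$$\operatorname{meas}\{t:\sigma(s',t)\ne\sigma(s,t)\}\to0\quad\text{as }s'\to s.$$

We construct fields $\sigma_j$ of order $j$ such that, for all $s\in M$ and $j\ge1$,

$$\int_I\varphi_{\sigma_j(s,t)}(a_s(t))\,dt<\varepsilon_j,\tag{3}$$

$$\int_Ie\big(\sigma_{j+1}(s,t),\sigma_j(s,t)\big)\,dt<4\varepsilon_j.\tag{4}$$

Steps 1 and 2 pass from $\sigma_j$ to $\sigma_{j+1}$. The field $\sigma_1$ is obtained in the same way, ignoring every requirement involving $e$.

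*Step 1: local construction.* For a measurable map $\tau$ from $I$ to a finite set of cells of order $j+1$, put

$$f_\tau(s)(t):=\varphi_{\tau(t)}(a_s(t)),\qquad g_\tau(s)(t):=e(\tau(t),\sigma_j(s,t)).$$

Both $f_\tau$ and $g_\tau$ are continuous from $M$ to $L^1(I)$. Hence the sets

$$O_\tau:=\Big\{s\in M:\int_I f_\tau(s)<\varepsilon_{j+1},\ \int_I g_\tau(s)<4\varepsilon_j\Big\}$$

are open. We claim that they cover $M$.

Fix $s$, write $c(t)=\sigma_j(s,t)$, and let $I'=\{t:a_s(t)\in B(z_{c(t)},2r_{c(t)})\}$. By (3), $\operatorname{meas}(I\setminus I')<\varepsilon_j$. Let $c$ be one of the finitely many values of $c(\cdot)$. By (2), the ball $B(z_c,2r_c)$ is covered by balls $B(z_{c'},r_{c'})$, where $c'$ has order $j+1$ and $e(c',c)\le\varepsilon_j$. Countably many of them suffice, since $Z$ is separable. Likewise, $Z$ is covered by countably many balls $B(z_{c'},r_{c'})$ with $c'$ of order $j+1$.

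For each $t$, let $\tau(t)$ be the first cell whose ball contains $a_s(t)$, taken from the list attached to $c(t)$ if $t\in I'$ and from the last list otherwise. This countably valued measurable map satisfies

$$\varphi_{\tau(t)}(a_s(t))=0\ \text{ for all }t,\qquad\int_Ie(\tau(t),c(t))\,dt\le3\varepsilon_j.$$

After a modification on a set of measure less than $\varepsilon_{j+1}$, it takes finitely many values, and then $s\in O_\tau$. This proves the claim.

*Step 2: gluing.* Take a finite subcover $O_{\tau_1},\dots,O_{\tau_l}$ and a subordinate continuous partition of unity $\lambda_1,\dots,\lambda_l$. By compactness there is $\delta>0$ such that, for all $s$,

$$\sum_i\lambda_i(s)\int_If_{\tau_i}(s)\le\varepsilon_{j+1}-\delta,\qquad\sum_i\lambda_i(s)\int_Ig_{\tau_i}(s)\le4\varepsilon_j-\delta.\tag{5}$$

Let $\mathbb E_q$ be the operator of averaging over the $q$ consecutive intervals of length $1/q$. As $q\to\infty$, it converges to the identity uniformly on compact subsets of $L^1(I)$. Fix $q$ such that $\|h-\mathbb E_qh\|_1<\delta/l$ for every $h$ in the compact set $\bigcup_i\big(f_{\tau_i}(M)\cup g_{\tau_i}(M)\big)$. The sets

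$$I_i(s):=\Big\{t\in I:\sum_{i'<i}\lambda_{i'}(s)\le qt-\lfloor qt\rfloor<\sum_{i'\le i}\lambda_{i'}(s)\Big\}$$

form a partition of $I$ and vary continuously in measure with $s$. Setting $\sigma_{j+1}(s,t):=\tau_i(t)$ on $I_i(s)$ therefore defines a field. Since $\int_{I_i(s)}\mathbb E_qh=\lambda_i(s)\int_Ih$, every $h$ as above satisfies

$$\Big|\int_{I_i(s)}h-\lambda_i(s)\int_Ih\Big|<\frac\delta l.$$

Together with (5), this gives (4), and (3) at order $j+1$.

*Step 3: the map $\Phi$.* Write $C_j(s,t):=C_{\sigma_j(s,t)}$, and set

$$J_j(s,w):=\int_I\operatorname{dist}(w(t),C_j(s,t))\,dt,\qquad\Phi(s):=\{w\in\mathcal B:J_j(s,w)\le8\varepsilon_j,\ \forall j\}.$$

The function $J_j(s,\cdot)$ is convex and continuous for the $L^2$ norm, hence lower semi-continuous on $\mathcal B$. Moreover,

$$|J_j(s',w)-J_j(s,w)|\le2\operatorname{meas}\{t:\sigma_j(s',t)\ne\sigma_j(s,t)\}.$$

So $J_j$ is jointly lower semi-continuous, and $\Phi$ is closed and convex valued.

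Let $w_l$ be a simple function with $w_l(t)\in C_l(s,t)$. By (4), $J_j(s,w_l)\le\sum_{i\ge j}4\varepsilon_i=8\varepsilon_j$ for all $j\le l$. The compactness of $\mathcal B$ then gives $\Phi(s)\ne\emptyset$.

Finally, let $w\in\Phi(s)$. Since $\sum_jJ_j(s,w)<\infty$, we have $\operatorname{dist}(w(t),C_j(s,t))\to0$ a.e. The integrals in (3) are also summable. Hence, for almost every $t$, we have $d(a_s(t),z_{\sigma_j(s,t)})<2\varepsilon_j$ for all large $j$. As $C_j(s,t)\subseteq S_0(z_{\sigma_j(s,t)})$ and $S_0$ is closed, $w(t)\in S_0(a_s(t))$ a.e. □

*Proof of Theorem 1.* *Step 1: truncation.* We proceed as in [2, 8]. The map $K_\rho(z,\xi):=K(z,\xi)\cap\bar B(0,\rho(z))$ is closed, with non-empty convex values. It is also lower semi-continuous. Indeed, the intersection of $K$ with the open ball is lower semi-continuous, and it is dense in $K_\rho(z,\xi)$ by (a) and convexity.

For $x=(\xi,\xi^*)\in\mathbb R^{2n}$, write $\pi(x)=\xi$ and define

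$$\zeta(z,x):=P_{K_\rho(z,P_D\xi)}(\xi-\xi^*),\qquad\Theta(z,x):=\{\zeta(z,x)\}\times T(z,\zeta(z,x)).$$

By (F1) and (H1), $\Theta$ satisfies the assumptions of Lemma 2. We have $x\in\operatorname{Fix}(z)$ if and only if $\xi\in D$ and

$$\xi\in K_\rho(z,\xi),\quad\xi^*\in T(z,\xi),\quad\langle\xi^*,\eta-\xi\rangle\ge0,\ \forall\eta\in K_\rho(z,\xi).\tag{6}$$

Suppose that (6) holds. There is $\eta_0\in K(z,\xi)\cap B(0,\rho(z))$ with $\langle\xi^*,\eta_0-\xi\rangle=0$: take $\eta_0=\xi$ if $|\xi|<\rho(z)$, and use (b) otherwise. For $\eta\in K(z,\xi)$ and small $s>0$, the point $\eta_0+s(\eta-\eta_0)$ lies in $K_\rho(z,\xi)$. Inserting it in (6) gives $\langle\xi^*,\eta-\xi\rangle\ge0$. The converse being obvious, we obtain

$$\pi(\operatorname{Fix}(z))=S_\rho(z).$$

By (H1) and the closedness of $\Theta$, the map $S_\rho$ is closed. It is also locally bounded.

*Step 2: a stable family.* Put $\hat\rho:=c_\Lambda(1+\rho)$ and

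$$S_0(z):=\hat\rho(z)^{-1}\Lambda(S_\rho(z)),$$

$$\mathcal C(z):=\big\{\hat\rho(z)^{-1}\operatorname{conv}\Lambda(\pi(E)):\ E\text{ an essential component of }\operatorname{Fix}(z)\big\}.$$

The map $S_0$ is closed, with values in $\mathbb B$. Each set $\pi(E)$ is connected, so it lies in one component of $S_\rho(z)$. By (iii), every member of $\mathcal C(z)$ is therefore contained in $S_0(z)$.

By Lemma 2, $\mathcal C(z)$ is non-empty. Given an essential component $E$ and $\varepsilon>0$, apply the same lemma to the neighbourhood

$$V=\{x:\operatorname{dist}(\Lambda(\pi(x)),\Lambda(\pi(E)))<\varepsilon\}.$$

For $z'$ close to $z$, it yields an essential component $E'$ of $\operatorname{Fix}(z')$ with

$$\operatorname{conv}\Lambda(\pi(E'))\subseteq\operatorname{conv}\Lambda(\pi(E))+\varepsilon\mathbb B.$$

Since $\hat\rho$ is continuous and positive, $\mathcal C$ is stable.

*Step 3: the fixed point.* By (d), $\Sigma\subseteq\bar B(0,R_0)$ for some $R_0$. By (c) and weak compactness, the number $R:=\max\{\|\hat\rho(Av)\|:\|v\|\le R_0\}$ is finite. Let $M$ be the ball $\bar B(0,R)$ of $Y$ with the weak topology, which is compact and metrizable. Let $\Phi$ be given by Theorem 2 for $a_v=Av$, and put

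$$\chi(v):=\min\{1,R/\|\hat\rho(Av)\|\},\qquad\Psi(v):=\{\chi(v)\hat\rho(Av)\,w:\ w\in\Phi(v)\}\subseteq M.$$

If $v_j\rightharpoonup v$, then $\chi(v_j)\hat\rho(Av_j)\to\chi(v)\hat\rho(Av)$ in $L^p(I)$ by (c). As $\Phi$ is closed and $\mathcal B$ is compact, $\Psi$ is closed. It has non-empty convex values, so it has a fixed point by (F3). Thus

$$v=\chi(v)\,y\quad\text{with}\quad y(t)\in\Lambda\big(S_\rho((Av)(t))\big)\text{ a.e.}$$

The map $(z,y)\mapsto\{\xi\in S_\rho(z):\Lambda(\xi)=y\}$ is closed and locally bounded, hence upper semi-continuous on its domain. By (F2), there is a measurable $u$ with $u(t)\in S_\rho((Av)(t))$ a.e. and $\Lambda\circ u=y$. Since $|u|\le\rho(Av)$, we have $u\in X$.

It follows that $v\in\Sigma$. So $\|v\|\le R_0$, and $\chi(v)=1$ by the choice of $R$. Hence $v=\Lambda\circ u$, that is, $Av=z_u$, and $u$ is a pointwise solution. Lemma 1 completes the proof. □

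**Remark 1.** a) Assumption (iii) holds for any $\Lambda$ when the sets $S_\rho(z)$ are totally disconnected, for instance finite. It also holds when $\Lambda$ is linear, $K$ does not depend on $\xi$ and $T(z,\cdot)$ is pseudomonotone, since $S(z)$ is then convex. In particular, take $Z=D$, $\Lambda=\mathrm{Id}$, $T=T(\xi)$, $K=K(z)$ and $Av\equiv P_D(\int_Iv)$, and average a pointwise solution over $I$. This gives [2, Theorem 1] for operators satisfying (H1), without the interior assumption.

b) Let $\phi:Z\times\mathbb R\to\mathbb R$ be continuous, with $\phi(z,-\rho)\le0\le\phi(z,\rho)$ for a constant $\rho>0$ and all $z$. Corollary 1 with $K\equiv\mathbb R$ shows that the equation $\phi((Au)(t),u(t))=0$ has a solution for every completely continuous $A$. The zero sets of $\phi(z,\cdot)$ need not have empty interior, as they must in the approach of [4, 21]. For first order scalar differential equations, see also [15].

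c) Consider two scalar equations with $Z=\mathbb R$. The solution map of $\xi^3-\xi=z$ has no upper semi-continuous submap with non-empty connected values. That of $\xi-P_{[-1,1]}(\xi)=z$ has no lower semi-continuous submap with non-empty values. Theorem 1 allows both behaviours in the same problem.

### 3.3. On the Convexity Assumption

We first show that (iii) holds after a generic perturbation of the data. This is a parametric form of the genericity of maps with zero-dimensional fibres (see [20]), and we give a direct proof.

**Proposition 2.** *Let $Z=\mathbb R^m$ and $D=\mathbb R^n$. Let $T$ be single-valued and continuous, and let $K$ satisfy (H2). The Banach space of bounded continuous maps $h:Z\times D\to\mathbb R^n$ contains a dense $G_\delta$ set $\mathcal H$ with the following property. For $h\in\mathcal H$, every continuum contained in a frozen solution set of the data $(T-h,K+h)$ is a point. In particular, these data satisfy (iii) for all $\Lambda$ and $\rho$.*

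*Proof.* Put $g(z,\xi)=\xi-P_{K(z,\xi)}(\xi-T(z,\xi))$. Since $P_{K+h}(\xi-T+h)=h+P_K(\xi-T)$, the perturbed solution set is

$$S^h(z)=\{\xi:g(z,\xi)=h(z,\xi)\}.$$

Let $\mathcal H_j$ be the set of those $h$ for which some $S^h(z)\cap\bar B(0,j)$, with $|z|\le j$, contains a continuum of diameter at least $1/j$. The continua of a closed ball form a compact set for the Hausdorff distance, so $\mathcal H_j$ is closed. It remains to show that the complement $\mathcal H$ of $\bigcup_j\mathcal H_j$ is dense.

Given $h_0$, choose a smooth map $\psi$ uniformly close to $g-h_0$. For coefficients $c=(c_{il})$ with $c_{il}\in\mathbb R^n$, let

$$\psi_c(z,\xi):=\psi(z,\xi)+\sum_{i=1}^n\sum_{l=0}^mc_{il}(\arctan\xi_i)^l,\qquad h_c:=g-\psi_c.$$

Then $h_c$ is close to $h_0$ for small $c$. It suffices to prove that $h_c\in\mathcal H$ for almost every $c$.

If $h_c\notin\mathcal H$, some $\psi_c(z,\cdot)$ vanishes on a continuum along which a coordinate $\xi_i$ is not constant. Hence there are rationals $s_0<\dots<s_m$ and points $\xi^0,\dots,\xi^m$ with

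$$\xi^j_i=s_j,\qquad\psi_c(z,\xi^j)=0,\qquad j=0,\dots,m.\tag{7}$$

Fix $i$ and the rationals. The set of $c$ for which (7) can be solved is $\sigma$-compact, hence measurable. Fix also the $c_{i'l}$ with $i'\ne i$. Then (7) says that the vector

$$\Big(\sum_{l=0}^mc_{il}(\arctan s_j)^l\Big)_{0\le j\le m}\in\mathbb R^{n(m+1)}$$

lies in the range of a fixed smooth map of $m+(m+1)(n-1)=n(m+1)-1$ real variables. This range is a null set. The vector depends on $(c_{il})_l$ through an invertible Vandermonde matrix. We conclude by Fubini's theorem and a countable union. □

If $(T,K)$ satisfies (1), so does $(T-h,K+h)$, with $r+\|h\|_\infty$ and other constants. In that case each $h\in\mathcal H$ yields a problem which has a pointwise solution for all $\Lambda$ and $A$ meeting all the conditions of Proposition 1.

On the other hand, convexity cannot be replaced in (iii) by any weaker condition on the shape of the sets $\Lambda(E)$.

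**Theorem 3.** *Let $\Gamma\subseteq\mathbb R^n$ be any non-convex continuum. Let $p=2$, $D=\mathbb R^n$, $k=n$ and $\Lambda=\mathrm{Id}$. There is a coercive problem satisfying (H1)–(H3) and $(G)$ such that:*

*(i) $T(z,\xi)=\xi+\xi_0$ for a fixed vector $\xi_0$, and the values of $K$ are translates of $\mathbb R^n_+$;*

*(ii) each frozen solution set is either a singleton or $\Gamma$;*

*(iii) $QVI(\mathcal T,\mathcal K)$ has no solution.*

The proof uses the symmetric operator $(W\phi)(t):=\int_Ie^{st}\phi(s)\,ds$, which is compact from $L^2(I)$ to $C(I)$.

**Lemma 3.** *Let $\phi\in L^2(I)$ and $\delta\in\mathbb R$. If $\phi\neq0$, then $\int_I\phi\,W\phi>0$. If $(\delta,\phi)\ne(0,0)$, the function $t\mapsto\delta/(1+t)-(W\phi)(t)$ takes each value at most finitely many times on $I$.*

*Proof.* We have $\int_I\phi\,W\phi=\sum_j\frac1{j!}\big(\int_Is^j\phi(s)\,ds\big)^2$, and polynomials are dense in $L^2(I)$. This proves the first assertion.

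The function in the second assertion is analytic near $I$, so it suffices to show that it is not constant. Suppose that it is. Since $W\phi$ extends to an entire function, $\delta=0$. Then $W\phi$ is constant, so $s\phi(s)$ is orthogonal to all polynomials and $\phi=0$. □

*Proof of Theorem 3.* As $\Gamma$ is closed and not convex, there are $a,b\in\Gamma$ with $c:=(a+b)/2\notin\Gamma$. For $j\ge1$, the set $U_j=\{\xi:\operatorname{dist}(\xi,\Gamma)<1/j\}$ is open and connected. Hence there is a homeomorphism $h_j$ of $\mathbb R^n$ which is the identity outside $U_j$ and sends $b$ to $a$.

Let $Z=\{0\}\cup\{\pm1/j:j\ge1\}$. With $\omega=\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$ and $\omega_j=\max\{\omega,1/j\}$, define

$$\begin{aligned}f(0,\xi)&=\xi-\omega(\xi)(\xi-a),\\ f(1/j,\xi)&=\xi-\omega_j(\xi)(\xi-a),\\ f(-1/j,\xi)&=\xi-\omega_j(\xi)(h_j(\xi)-a).\end{aligned}$$

The three maps agree outside $U_j$, and on $U_j$ each of them is within $(1+\operatorname{diam}\Gamma)/j$ of the identity. So $f$ is continuous. It is bounded, since $f=a$ outside $U_1$. The fixed point set of $f(z,\cdot)$ is $\Gamma$ for $z=0$, $\{a\}$ for $z>0$ and $\{b\}$ for $z<0$.

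Take $R>\sup|f|$, $T(z,\xi)=\xi+(R,\dots,R)$ and $K(z,\xi)=f(z,\xi)+\mathbb R^n_+$. All coordinates of $T$ are positive on the values of $K$. Hence $S(z)$ is the fixed point set of $f(z,\cdot)$. Condition (1) holds with a constant $r$, so Proposition 1 gives coercivity and $(G)$ for any completely continuous $A$.

Decompose $u\in X$ as $u=c+\phi_u(a-b)+u^\perp$, where $\phi_u$ is scalar and $u^\perp(t)$ is orthogonal to $a-b$. Letting $W$ act componentwise, put

$$y_u(t):=\frac{\|Wu^\perp\|_2}{1+t}-(W\phi_u)(t),\qquad Au:=\vartheta\circ y_u,$$

where $\vartheta(0)=0$ and $\vartheta(y)=\operatorname{sign}(y)/\lceil1/|y|\rceil$ otherwise. The function $\vartheta:\mathbb R\to Z$ is continuous except at the points $\pm1/j$. By Lemma 3, either $u\equiv c$ and $y_u=0$, or all level sets of $y_u$ are finite. If $u_j\rightharpoonup u$, then $y_{u_j}\to y_u$ uniformly, and thus $Au_j\to Au$ a.e. So $A$ is completely continuous.

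Suppose that $u$ is a solution. It is a pointwise solution by Lemma 1. We cannot have $u\equiv c$, since $c\notin S(0)$. Therefore $y_u\ne0$ a.e., with $u=a$ where $y_u>0$ and $u=b$ where $y_u<0$. It follows that $u^\perp=0$, $y_u=-W\phi_u$ and $\phi_u=\frac12\operatorname{sign}y_u$. Then

$$\int_I\phi_uW\phi_u=-\tfrac12\int_I|y_u|<0,$$

which contradicts Lemma 3. □

## 4. Application to GNEP

Consider a generalized Nash equilibrium problem (GNEP) in which player $\nu\in\{1,\dots,N\}$ chooses a control $u^\nu\in L^2(I;\mathbb R^{n_\nu})$. We take $p=2$ and $n=\sum_\nu n_\nu$, and we write $u=(u^\nu,u^{-\nu})$ as usual. Given $u^{-\nu}$, player $\nu$ solves

$$(P_\nu)\qquad\min_{u^\nu}\ \int_I\ell_\nu(b(t),u(t))\,dt+g_\nu(\Lambda u)\quad\text{subject to}\quad u^\nu(t)\in K_\nu(b(t),u^{-\nu}(t))\ \text{a.e.}$$

An (open-loop) *generalized Nash equilibrium* is a profile $u$ which solves all the problems $(P_\nu)$ simultaneously. Throughout this section, the data are as follows.

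- The measurable map $b:I\to Z_0$, with $Z_0$ a separable metric space, collects the time-dependent coefficients.
- The sets $C_\nu\subseteq\mathbb R^{n_\nu}$ are non-empty, closed and convex, and $D=\prod_\nu C_\nu$. The maps $K_\nu:Z_0\times\prod_{j\neq\nu}C_j\rightrightarrows C_\nu$ are closed and lower semi-continuous with non-empty convex values. We put $K=\prod_\nu K_\nu$.
- The function $\ell_\nu:Z_0\times\mathbb R^n\to\mathbb R$ is continuous, and it is convex and differentiable in $\xi^\nu$. The map $F:=(\nabla_{\xi^\nu}\ell_\nu)_\nu$ is continuous, and the integral in $(P_\nu)$ is finite for $u\in\mathcal D$.
- The aggregate $\Lambda\xi=\sum_\nu\Lambda_\nu\xi^\nu\in\mathbb R^k$ is linear. The function $g_\nu:Y\to\mathbb R$ is Gâteaux differentiable, and $g_\nu(\Lambda u)$ is convex in $u^\nu$. The map $G:Y\to X$ given by $G(v):=(\Lambda_\nu^\top\nabla g_\nu(v))_\nu$ is completely continuous.

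For example, let $x_v$ solve a linear differential equation with input $v$ and fixed initial value, and let $g_\nu(v)=\int_Ih_\nu(x_v(t))\,dt$ with $h_\nu$ convex and $C^1$. Then $G$ is completely continuous, because $v\mapsto x_v$ is affine and compact into the continuous functions. If the $h_\nu$ are Lipschitz, $G$ is also bounded. A scalar state equation $\dot x=a_0x+\sum_\nu\Lambda_\nu u^\nu$ corresponds to $k=1$.

For $(b,y)\in Z_0\times\mathbb R^n$, let $S(b,y)$ be the equilibrium set of the *static game* with costs $\ell_\nu(b,\xi)+\langle y^\nu,\xi^\nu\rangle$ and constraints $\xi^\nu\in K_\nu(b,\xi^{-\nu})$.

**Theorem 4.** *For the data above, assume that:*

*(i) the pair $(F,K)$ satisfies (1) on $Z_0\times D$, with constants $\alpha,\beta$ and a continuous function $r_0\ge1$ such that $r_0\circ b\in L^2(I)$;*

*(ii) there are $\gamma\in[0,\alpha[$ and $\beta'>0$ such that, for all $u\in X$,*

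$$\|G(\Lambda u)\|\le\beta'(1+\|u\|),\qquad\langle G(\Lambda u),u\rangle\ge-\gamma\|u\|^2-\beta'(1+\|u\|).$$

*If $k=1$, the game has a generalized Nash equilibrium. The same is true for any $k$ if all the sets $S(b,y)$ have convex connected components.*

*Proof.* Take $Z=Z_0\times\mathbb R^n$, $Av=(b,G(v))$ and $T((b,y),\xi)=F(b,\xi)+y$. Then (H1)–(H3) hold. By the first order optimality conditions, the frozen solution sets are the sets $S(b,y)$. Condition (1) holds, with other constants, for $r(b,y)=r_0(b)+|y|$. Proposition 1 therefore gives (a), (b), (c) and $(G)$.

To check (d), let $v=\Lambda w\in\Sigma$, where $w=\lambda u$ with $\lambda$ and $u$ as in Definition 1. Write $y=G(v)$ and $\bar r=r_0\circ b$. Testing the frozen inequality with a feasible point of norm at most $\bar r(t)$ gives

$$\alpha|u|^2-\beta\bar r^2+\langle y,u\rangle\le\bar r\,(\beta|u|+\beta\bar r+|y|)\quad\text{a.e.}$$

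Multiplying by $\lambda^2\le1$ and integrating, we get

$$\alpha\|w\|^2+\lambda\langle G(\Lambda w),w\rangle\le\|\bar r\|\big(2\beta\|\bar r\|+\beta\|w\|+\|G(\Lambda w)\|\big).$$

By (ii), $(\alpha-\gamma)\|w\|^2\le c\,(1+\|w\|)$ for a constant $c$ independent of $v$. So $\Sigma$ is bounded.

Assumption (iii) of Theorem 1 holds in both cases. In the second, a component of $S_\rho(b,y)$ is the intersection of a convex component of $S(b,y)$ with a ball, and $\Lambda$ is linear.

Let $u$ be the resulting solution of $QVI(\mathcal T,\mathcal K)$. If $w^\nu$ is feasible for $(P_\nu)$, then $(w^\nu,u^{-\nu})\in\mathcal K(u)$. Hence

$$\int_I\big\langle F^\nu(b,u)+G^\nu(\Lambda u),\,w^\nu-u^\nu\big\rangle\,dt\ge0.$$

By convexity, $u^\nu$ solves $(P_\nu)$. □

For linear-quadratic instantaneous data, almost all games are covered for every $k$. Suppose that the sets $C_\nu$ are polyhedra and that

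$$\ell_\nu(b,\xi)=\tfrac12\langle Q_{\nu\nu}\xi^\nu,\xi^\nu\rangle+\Big\langle\sum_{j\ne\nu}Q_{\nu j}\xi^j+q^\nu(b),\ \xi^\nu\Big\rangle,$$

$$K_\nu(b,\xi^{-\nu})=\Big\{\eta\in C_\nu:E_{\nu\nu}\eta+\sum_{j\ne\nu}E_{\nu j}\xi^j\le e^\nu(b)\Big\},$$

where the matrices $Q_{\nu\nu}$ are symmetric positive definite and $q^\nu$, $e^\nu$ are continuous.

**Corollary 2.** *Fix the $C_\nu$, $Q_{\nu\nu}$ and $E_{\nu\nu}$. There is a non-zero polynomial $\Delta$ in the entries of the coupling matrices $(Q_{\nu j},E_{\nu j})_{j\ne\nu}$ with the following property. If $\Delta\ne0$ and assumptions (i) and (ii) of Theorem 4 hold, then the game has a generalized Nash equilibrium, whatever $k$.*

*Proof.* Append the inequalities defining the sets $C_\nu$ to the constraints, with zero coupling. Let $Q=(Q_{\nu j})$ and $E=(E_{\nu j})$, and let $\bar E$ be the block diagonal part of $E$. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, each $\xi\in S(b,y)$ satisfies

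$$M_J\begin{pmatrix}\xi\\ \mu\end{pmatrix}=\begin{pmatrix}-q(b)-y\\ e_J(b)\end{pmatrix},\qquad M_J:=\begin{pmatrix}Q&\bar E_J^\top\\E_J&0\end{pmatrix},$$

for some multiplier $\mu$ and some index set $J$ such that the rows of $\bar E_J$ are linearly independent. Let $\Delta$ be the product of $\det M_J$ over all such $J$.

When the couplings vanish, $Q$ is positive definite and $E_J=\bar E_J$, so every $M_J$ is invertible. Thus $\Delta$ is a non-zero polynomial. If $\Delta\ne0$, all the sets $S(b,y)$ are finite, and Theorem 4 applies. □

**Example 1.** Consider two players with scalar controls, $D=\mathbb R_+^2$, and

$$\ell_\nu(\xi)=\tfrac12(\xi^\nu)^2+2\xi^1\xi^2-3\xi^\nu,\qquad K_1(\xi^2)=[0,4+\xi^2/2],\qquad K_2=[0,\infty[.$$

Let $\dot x=-x+u^1+u^2$ with $x(0)=0$, and let $g_\nu=\int_Ih_\nu(x)$ with $h_\nu$ convex, Lipschitz and $C^1$. Here $k=1$, $0\in K(\xi)$ and $\langle F(\xi),\xi\rangle\ge\frac12|\xi|^2-9$ on $D$. So Theorem 4 provides an equilibrium.

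Since $F(3,0)=(0,3)$ and $F(0,3)=(3,0)$, the map $F$ is not quasimonotone. The static game with $y=0$ has the isolated equilibria $(3,0)$, $(1,1)$ and $(0,3)$. Finally, $\mathcal K$ is not weakly Mosco continuous, by the oscillation argument of the introduction.

The last example shows that the unconditional statement of Theorem 4 does not extend to $k=2$, even with quadratic costs and linear constraints.

**Example 2.** Consider two players with scalar controls and $\Lambda=\mathrm{Id}$. Let

$$K_1=C_1=[-1,1],\qquad C_2=[0,\infty[,\qquad K_2(\xi^1)=[\,|\xi^1|,\infty[.$$

Take $\ell_1=0$, $\ell_2=\frac12(\xi^2)^2$, $g_2=0$ and

$$g_1(u)=\frac12\int_Iu^1\,Wu^1-\Big(1-\int_Iu^2\Big)\int_I\frac{u^1(t)}{1+t}\,dt.$$

Each cost is strictly convex in the player's own control. Assumptions (i) and (ii) of Theorem 4 hold with $r_0=\alpha=\beta=1$ and $\gamma=\frac12$.

At an equilibrium, $u^2=|u^1|$, and $u^1=\operatorname{sign}y$ wherever the function

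$$y(t):=\frac{1-\int_Iu^2}{1+t}-(Wu^1)(t)$$

does not vanish. If $y\equiv0$, Lemma 3 gives $u^1=0$ and $\int_Iu^2=1$, which contradicts $u^2=|u^1|$. Otherwise $y$ has finitely many zeros. Then $u^2=1$ a.e., so $y=-Wu^1$ and $\int_Iu^1Wu^1=-\int_I|y|<0$, again contradicting Lemma 3. Hence this game has no generalized Nash equilibrium.
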